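# Memory-Augmented Search Solves Win/Loss Games from Local Rankings, up to the Gaussian Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a search can learn about its evaluation function while it runs. Consider a deterministic, alternating win/loss game tree with at most $b$ moves per state and depth at most $H$, whose states are assigned to $K$ memory addresses. The evaluation of a state is a bounded, unknown systematic term plus independent Gaussian noise of known variance $\sigma^2$, and it cannot be resampled. The systematic term need only give a *local ranking*: among states with the same address, it puts wins above losses by a known gap $2\mu$. We prove that if $\sigma\sqrt{\ln b}<\mu$, a search that starts with an empty memory solves every such game with probability $1-\delta$ in time polynomial in $K$, $H$ and $1/\delta$. The degree depends on $b$, $\sigma$ and $\mu$. If $\sigma\sqrt{\ln b}>\mu$, a small constant error probability requires exponentially many queries even with a perfectly calibrated evaluation. Learning the calibration online therefore leaves the noise threshold unchanged. Exact addresses matter: address errors of unknown law, at any positive rate, can make online learning exponentially expensive.

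## Introduction

Monte Carlo Tree Search (Kocsis and Szepesvári 2006) keeps separate statistics for every state. Xiao, Mei, and Müller (2018) proposed Memory-Augmented MCTS (M-MCTS), in which similar states share information during the search. Their aim was to obtain online the kind of generalization that is usually trained offline. Their analysis concerns the estimate at a single state. It assumes unbiased simulations, and its main bound uses weights that depend on the unknown errors. It leaves open whether a memory can reduce the cost of solving a game, and how it compares with knowledge supplied in advance.

We answer both questions for win/loss games with Gaussian evaluation noise. Similar states need not have the same value, and the evaluation need not be approximately right. We require only that, apart from noise, it ranks similar states correctly by a gap $2\mu$. The same number may indicate a win at one address and a loss at another. An offline calibration would give the dividing level for every address. Our search has to find these levels itself.

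Our main result, Theorem 1, is that it can do so in polynomial time whenever
$$\sigma\sqrt{\ln b}<\mu ,$$
for known and fixed $b$, $\sigma$ and $\mu$. The game and the bounded systematic errors are otherwise arbitrary. Theorem 2 provides the benchmark: under the reverse strict inequality, even an offline calibration leaves an exponential cost. Theorem 3 shows that this agreement between online and offline knowledge is not automatic, since it fails when the addresses have random errors of unknown law.

The difficulty is that the memory is trained on labels produced by the search, and the search relies on the memory. The states worth learning from lie on lines that look surprising, and these are also the lines on which noise is most likely to produce a wrong label. We therefore build a test whose error probability is so small, relative to its cost, that it can be trusted at *every state the algorithm ever queries*. When this test does not finish, it exposes states from which the memory can learn.

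The next section gives the setting. We then analyze the test and integrate it with the memory. Related work, the lower bounds and open questions follow.

## Preliminaries

### The Setting

A game is a rooted tree of depth at most $H$. Each non-terminal state has between $1$ and $b$ ordered children, where $b\ge2$. Players $+1$ and $-1$ alternate, and each terminal state is won by one of them. Let $V^*(s)\in\{\pm1\}$ be the winner from $s$ under optimal play.

Every non-terminal state has a fixed *address* $\phi(s)\in\{1,\dots,K\}$, such as a hash of its features, and an *evaluation*
$$Y(s)=h(s)+\xi(s).$$
The function $h$ is unknown, is fixed in advance, and takes values in $[-1,1]$. The variables $\xi(s)$ are independent $N(0,\sigma^2)$, with $\sigma>0$, and are drawn once. A *query* at $s$ returns its children, its player to move, and either its winner (if it is terminal) or $\phi(s)$ and $Y(s)$. Queries, arithmetic operations and random draws take unit time.

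**Local ranking assumption.** For some $\mu\in(0,1]$ and all non-terminal $s,s'$,
$$\phi(s)=\phi(s'),\ V^*(s)=1,\ V^*(s')=-1\quad\Longrightarrow\quad h(s)-h(s')\ge2\mu. \tag{1}$$

The algorithm knows $b,\sigma,\mu,K$ and $H$. Constants, including those in $O(\cdot)$, depend only on $b,\sigma,\mu$.

Assumption (1) covers several familiar cases.

- If states with equal addresses have equal values, it holds for every $h$. This is the win/loss form of the similarity assumption of M-MCTS.
- If the ranking holds for all pairs within distance $r$ in a feature metric, the cells of an $r/2$-cover can serve as addresses.
- If $h=\mu_0V^*+\beta$ and the bias $\beta$ varies by at most $\Delta<2\mu_0$ within each address, it holds with $\mu=\mu_0-\Delta/2$. Our condition then reads $\sigma\sqrt{\ln b}+\Delta/2<\mu_0$.

### Runs

If the player to move at $s$ is $V^*(s)$, let $c^*(s)$ be the first child of value $V^*(s)$. The edge to $c^*(s)$ is *regular*, and the other edges out of $s$ are *irregular*. If the player to move is $-V^*(s)$, all edges out of $s$ are regular.

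A *run from $c$* is a downward path that starts at $c$ and uses only regular edges. The value is constant along a run, and only the loser has choices. Hence at most $b^{j/2}$ runs from $c$ have $j$ states. Runs appear only in the analysis.

### Concentration

**Lemma 1.** *Let $X_t\in\{0,1\}$ have conditional mean $q_t$ given the past. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\ell}$:*
$$\sum_{t\le n}X_t<2\sum_{t\le n}q_t+\ell,\qquad\quad \sum_{t\le n}X_t>\frac12\sum_{t\le n}q_t-\ell .$$

*Proof.* Since $1+(e-1)q\le e^{2q}$ and $1-(1-1/e)q\le e^{-q/2}$, both $\exp\sum(X_t-2q_t)$ and $\exp\sum(q_t/2-X_t)$ are supermartingales. A nonnegative supermartingale started at $1$ reaches $e^\ell$ with probability at most $e^{-\ell}$ (Ville 1939). □

## Value Certification with Memory

In this section and the next, assume $\sigma\sqrt{\ln b}<\mu$. Fix $\alpha,\eta>0$ with
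$$\sigma\sqrt{(1+\alpha^2)\ln b}<\mu-2\eta. \tag{2}$$

### Scores

At the first query of $s$, draw an independent $\zeta(s)\sim N(0,\sigma^2)$ and replace the evaluation by
$$Y'(s)=Y(s)+\alpha\zeta(s),\qquad Y''(s)=Y(s)-\zeta(s)/\alpha .$$
The errors $\xi'=Y'-h$ and $\xi''=Y''-h$ are jointly Gaussian and uncorrelated, so they are independent. This is Gaussian data fission (Leiner et al. 2021; Rasines and Young 2023). We search with $Y'$ and learn from $Y''$.

The memory holds a *floor* $f_v(i)\le3$ for each player $v$ and address $i$. It also holds labels for some states. Labelled states are *closed*, and terminal states count as closed with their true labels. All other states are *open*. Define
$$f^*_v(i)=\min\{v\,h(s):\ \phi(s)=i,\ V^*(s)=v\},$$
with $f_v^*(i)=3$ if the set is empty. The memory is *valid* if all labels are correct and $f_v(i)\ge f_v^*(i)$ for all $v,i$. Throughout this section the memory is fixed and valid.

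The *score* of $s$ for player $v$ is the integer
$$z_v(s)=\left\lfloor\frac{vY'(s)-f_v(\phi(s))+\mu}{\eta}\right\rfloor .$$
An open state $s$ of value $v$ is *unfamiliar* if $v\,h(s)<f_v(\phi(s))-\eta$. The algorithm cannot observe this property. Put
$$g(s)=\frac{\mu-2\eta+V^*(s)\xi'(s)}{\eta},\qquad B=\frac4\eta .$$
For an open state of value $v$,
$$z_v(s)\ge g(s)-B\cdot\mathbf 1\{s\text{ is unfamiliar}\},\qquad z_{-v}(s)\le-g(s). \tag{3}$$
The first inequality uses $f_v-vh\le4$. The second uses $-v\,h(s)\le f^*_{-v}(\phi(s))-2\mu$, which follows from (1), or from $\mu\le 1$ when the defining set is empty.

The variables $g(s)$ are i.i.d. and do not depend on the memory. We give terminal states independent copies as well, and write $g(Q)=\sum_{s\in Q}g(s)$.

By (2), $\min_{\lambda>0}\mathbb Ee^{-\lambda g(s)}<b^{-1/2}$. We can therefore fix $0<\lambda<\lambda'$ such that
$$\rho=\sqrt b\,\max\{\mathbb Ee^{-\lambda g(s)},\mathbb Ee^{-\lambda'g(s)}\}<1 .$$
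For every state $c$ and $\Lambda\in\{\lambda,\lambda'\}$,
$$\sum_{\text{runs }Q\text{ from }c,\ |Q|=j}\mathbb Ee^{-\Lambda g(Q)}\le\rho^j. \tag{4}$$

We choose the remaining constants in the following order:

- $S=\sum_{j\ge1}\rho^{j/2}$, $\theta=(\lambda'-\lambda)/3$ and $C_1=2b(1+S)^2$;
- an integer $C_2\ge1$ with $\rho^{C_2/2}\le e^{-2\lambda'}$;
- $\varepsilon=\theta/\big(C_2(3\lambda+4\ln C_1)\big)$;
- an integer $w\ge1$ with $2b\,(bSe^{-\lambda w})^{\varepsilon}\le e^{-\lambda'}$;
- an integer $m\ge1$ with $2b\,\big(b(1+bS)S\rho^{m/2}\big)^{\varepsilon/w}\le e^{-\lambda'}$.

The one large parameter is an integer $x>w$. Set
$$L=C_2x,\qquad M=\lceil e^{(\lambda+2\theta)x}\rceil .$$

We use four properties of a state $c$. Their probability bounds follow from (4) and Markov's inequality. The second also uses the independence of a run from the subtrees below its last state.

| $c$ is | if | probability at most |
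|---|---|---|
| *misleading* | some run $Q$ from $c$ with at least $m$ states has $g(Q)\le0$ | $S\rho^{m/2}$ |
| *fragile* | $c$ is misleading, or some run $Q$ from $c$ with $g(Q)\le0$ ends at a state with a misleading child | $(1+bS)S\rho^{m/2}$ |
| *weak* | some run $Q$ from $c$ has $g(Q)\le-w$ | $Se^{-\lambda w}$ |
| *bad* | some run $Q$ from $c$ has $g(Q)\le w-x$ | $Se^{-\lambda'(x-w)}$ |

### A Simple Bound with Fixed Lookahead

Consider a truncated game from $c$. Play stops at the first closed state, whose label decides the winner, or after $m$ open states. In the second case player $+1$ wins exactly when the sum of $z_{+1}$ over those states is positive. The *guess* at $c$ is the minimax value of this game.

**Lemma 2.** *If the guess at $c$ is wrong, then $c$ is misleading or an unfamiliar state lies at distance less than $m$ below $c$, possibly at $c$ itself.*

*Proof.* Let the true winner always move to $c^*(\cdot)$. Some play against this strategy loses the truncated game. That play is a run $Q$. Since labels are correct, it consists of $m$ open states. If none is unfamiliar, (3) gives $g(Q)\le0$, whichever player is the true winner. □

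Near the threshold, this error bound decreases much more slowly than the cost $b^m$ grows. It cannot support a union bound over all queried states, so we use guesses only to guide the choice of moves.

### An Improved Bound with Adaptive Lookahead

The following procedure carries two *margins* $a_{+1},a_{-1}\in\{1,\dots,x\}$. The margin $a_v$ measures the evidence that player $v$ still has to collect.

**Search**$(s,a_{+1},a_{-1})$

1. If $s$ is closed, return its label.
2. For both $v$, set $a_v\leftarrow\min\{x,a_v-z_v(s)\}$. If some $a_v\le0$, return such a $v$.
3. The state $s$ is now *expanded*. Let $p$ be the player to move. The *favourite* is the first child whose guess is $p$, if one exists.
4. If $a_{-p}\le w$, return $-p$ when there is no favourite, and otherwise return the result of Search at the favourite with the current margins.
5. For $k=w+1,\dots,a_{-p}$, go through all children, favourite first. Call Search on each with margin $a_p$ for $p$ and margin $k$ for $-p$. Return $p$ as soon as a call returns $p$. If none does, return $-p$.

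**Test**$(y)$ runs Search$(y,x,x)$ and caches repeated calls. It is *interrupted* in either of two cases:

- If a state at distance $L-1$ from $y$ is expanded, it outputs the path from $y$ to that state.
- Otherwise, once $2M$ distinct states have been expanded, it outputs the path from $y$ to a uniformly random one of them.

At a state $s$, we call the margin of $V^*(s)$ the *true margin* and the other one the *false margin*.

**Lemma 3.** *Suppose no queried state is bad. If a call at $s$, entered with false margin $F$, returns $-V^*(s)$, then there is a run $Q$ from $s$, consisting of states at which calls were made, such that either*

*(i) $g(Q)\le-F$, or*

*(ii) $g(Q)\le w-F$, and the last state of $Q$ has a child with a wrong guess.*

*Proof.* We use induction on the height of $s$. The state is open because labels are correct. Let $v=V^*(s)$, and let $F'$ be the false margin after step 2. By (3), either $F'=x$ or $F'\ge F+g(s)$. If the call returns at step 2, then $F'\le0$ and $Q=\{s\}$ satisfies (i).

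Suppose next that $v$ is to move, $F'\le w$, and $c^*(s)$ is not the favourite. Then some child has a wrong guess, and $Q=\{s\}$ satisfies (ii).

In all remaining cases, a call along a regular edge has false margin $F'$ and returns $-v$. If $-v$ is to move, this is the successful call. If $v$ is to move, it is the call at $c^*(s)$ in step 4 or in the last round of step 5. Induction gives a run $Q'$ from that child. If $F'=x$, the child is bad, which is excluded. So $F'\ge F+g(s)$, and adding $s$ to the front of $Q'$ proves the claim. □

To bound the cost, we describe the lines that noise alone could keep alive. A *trace from $y$* consists of:

- a downward path $s_0=y,\dots,s_j$ with at most $L$ states and at most $4\varepsilon L$ irregular edges;
- for each irregular edge $(s_t,s_{t+1})$, a side run $Q_t$ from $c^*(s_t)$ with at most $L$ states, which may be empty.

These pieces are disjoint and contain at most $L^2$ states in total. The *endpoint* of the trace is $s_j$. Let $W_t$ be the part of the trace in the subtree of $s_t$. The trace is *light* if
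$$g(W_t)\le x+3\varepsilon L\quad\text{for all }t\le j .$$
Each part $W_t$ of a light trace is itself a light trace from $s_t$.

A state $y$ is *good* if it is not bad and the following conditions hold.

**(G1)** Every downward path from $y$ with at most $L$ states has at most $\varepsilon L/w$ irregular edges into misleading states, at most $\varepsilon L/w$ edges into states with a fragile sibling, and at most $\varepsilon L$ edges into states with a weak sibling.

**(G2)** No light trace from $y$ has a path with $L$ states.

**(G3)** The light traces from $y$ have at most $M$ distinct endpoints.

For a fixed game, goodness depends only on $\xi'$ in the subtree of $y$. In particular, it does not depend on the memory.

**Lemma 4.** *Each state is good with probability $1-O(e^{-\lambda'x})$.*

*Proof.* The table bounds the probability of being bad.

*(G1).* Fix a path. Sibling events at different edges involve disjoint subtrees, so they are independent. The events that different irregular edges lead to misleading states are also independent, because no run crosses an irregular edge. Among at most $L$ independent events, each of probability at most $q\le1$, at least $n$ occur with probability at most $2^Lq^n$. There are at most $b^L$ paths. By the choice of $w$ and $m$, each of the three requirements fails with probability at most $e^{-\lambda'L}\le e^{-\lambda'x}$.

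*(G2).* A path with $n$ irregular edges splits into $n+1$ runs. At each irregular edge we choose a child and a side run. By (4), the sum of $\mathbb Ee^{-\lambda g(W_0)}$ over all traces from any given state is at most
$$\sum_{n\le4\varepsilon L}S^{n+1}\big(b(1+S)\big)^n\le C_1^{4\varepsilon L+1}.$$
The expected number of light traces from that state is therefore at most
$$M_0=e^{\lambda(x+3\varepsilon L)}C_1^{4\varepsilon L+1}=C_1e^{(\lambda+\theta)x}. \tag{5}$$
When the path has $L$ states, write $\rho^j=\rho^{j/2}\rho^{j/2}$ for each of its runs. The same calculation then gains a factor $\rho^{L/2}$. So (G2) fails with probability at most $\rho^{L/2}M_0\le C_1e^{-\lambda'x}$.

*(G3).* Let $n(y)$ be the number of endpoints, and let $r=\lceil\lambda'/\theta\rceil+1$. We encode an $r$-tuple of endpoints one entry at a time. The encoding maintains a set $U$, initially empty, that is closed under taking ancestors within the subtree of $y$.

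If the next endpoint is in $U$, record it. Otherwise take a light trace ending there, and let $s_t$ be the first state of its path outside $U$. Record $s_t$ and the light trace $W_t$, and add the states of $W_t$ to $U$. The subtree of $s_t$ is disjoint from the previous $U$, so the recorded traces are disjoint.

The record determines the tuple. For any fixed candidate record, the events that its traces are light are independent. At each step $|U|\le rL^2$, and there are at most $brL^2$ choices of $s_t$. Summing over records, last entry first, and using (5), we get
$$\mathbb E\,n(y)^r\le\big(rL^2(1+bM_0)\big)^r .$$
Markov's inequality gives $\Pr(n(y)>M)=O\big((x^2e^{-\theta x})^r\big)=O(e^{-\lambda'x})$. □

Call a state *tainted* if it is unfamiliar or has an unfamiliar descendant within distance $2m$.

**Lemma 5.** *Suppose every state queried up to the end of Test$(y)$ is good. If the test returns a label, that label is $V^*(y)$. If it is interrupted, its output path has more than $\varepsilon L/(w+B)$ tainted states, with probability at least $1/2$ over its final random choice.*

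*Proof.* By Lemma 3, a wrong label would make $y$ bad.

For the second claim, take an expanded state whose path $s_0=y,\dots,s_j$ has at most $\varepsilon L/(w+B)$ tainted states. We show that it is the endpoint of a light trace. The claim then follows from (G2) for the first kind of interruption and from (G3) for the second.

Consider the stack of calls when $s_j$ is expanded. Let $A_t$ and $A'_t$ be the true margin at $s_t$ before and after step 2. Then $A_t\le x$, and (3) gives
$$1\le A_t'\le A_t-g(s_t)+B\cdot\mathbf 1\{s_t\text{ is tainted}\}. \tag{6}$$
On a regular edge, $A_{t+1}\le A'_t$.

Now let $(s_t,s_{t+1})$ be irregular, and write $v=V^*(s_t)$ and $c^*=c^*(s_t)$. We first show that some side run $Q_t$ satisfies
$$A_{t+1}\le A'_t+w-g(Q_t). \tag{7}$$
If $s_{t+1}$ has value $v$, then $A_{t+1}=A_t'$ and the empty run works. It also works if $A_{t+1}\le w+1$. Otherwise $A_{t+1}=k\ge w+2$ is the current round of step 5, and $c^*$ returned $-v$ in round $k-1$. Lemma 3 gives a run with $g(Q_t)\le w-k+1$, which implies (7). This run has at most $L$ states because of the depth limit on calls.

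Call the irregular edge *exceptional* if $s_t$ is tainted, or $s_{t+1}$ is misleading, or $s_{t+1}$ has a fragile sibling. Suppose it is not exceptional. By Lemma 2, all children of $s_t$ have correct guesses, so $c^*$ is the favourite. The call at $s_{t+1}$ must then belong to a round $k>w$ in which $c^*$ has already returned $-v$.

Apply Lemma 3 to that call at $c^*$. In case (ii), its run has negative sum and ends at the parent of a wrongly guessed state. If the run has at least $m$ states, $c^*$ is misleading. If it is shorter, Lemma 2 shows that $c^*$ is fragile or $s_t$ is tainted. All of these are excluded. Hence case (i) holds, with a run $Q_t$ satisfying $g(Q_t)\le-k$. Thus $c^*$ is weak, and
$$A_{t+1}\le\max\{A_t',k\}\le A_t'-g(Q_t). \tag{8}$$

Every irregular edge is therefore exceptional or leads to a state with a weak sibling. By (G1) and the bound on tainted states, there are at most $4\varepsilon L$ irregular edges. Using (7) on exceptional edges and (8) on the other irregular edges defines a trace. The terms $B$ in (6) and $w$ in (7) total at most
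$$(B+w)\frac{\varepsilon L}{w+B}+2w\frac{\varepsilon L}{w}=3\varepsilon L .$$
Adding the inequalities from $t$ to $j$ gives $1\le x+3\varepsilon L-g(W_t)$ for every $t$. The trace is light. □

A test makes $O(M)$ queries, and a state fails to be good with probability $O(e^{-\lambda'x})$. The product is $O(e^{-\theta x})$. This surplus pays for the adaptive choices of the learner.

## Memory-Augmented Search

When Test$(y)$ is interrupted, its *batch* is the set of open states other than $y$ that lie on the output path or within distance $2m$ below a state of that path. A batch has at most $G=Lb^{2m+1}$ states. Call it *rich* if at least $\gamma G$ of them are unfamiliar, where
$$\gamma=\frac{\varepsilon}{2(w+B)(2m+1)b^{2m+1}} .$$
We take $x$ large enough that $\gamma G\ge1$. An unfamiliar state taints at most $2m+1$ states of a path. A path with more than $\varepsilon L/(w+B)$ tainted states therefore gives a batch with at least $2\gamma G-1\ge\gamma G$ unfamiliar states. Under the hypothesis of Lemma 5, each batch is rich with probability at least $1/2$.

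Choose a constant $\tau$ such that
$$q_0=\Pr(\xi''\le-\tau),\qquad q_1=\Pr(\xi''\le\eta/2-\tau)$$
satisfy $\gamma q_1\ge32q_0$. This is possible because $q_1/q_0\to\infty$ as $\tau\to\infty$. Put
$$E=1+16K/\eta,\qquad \ell=\ln\big(2(2K+2)E/\delta\big).$$

### Memory Operations

Each floor starts at $3$ and has a counter $T_v(i)$ that starts at $0$. An *epoch* is a period during which no floor changes.

**Query.** Compute the scores $z_{\pm1}(s)$ from the current floors.

**Add.** For each state $s$ of a labelled batch, with label $v$ and address $i$, compute
$$X(s)=\mathbf 1\{vY''(s)\le f_v(i)-\eta/2-\tau\}$$
and add $X(s)-2q_0$ to $T_v(i)$.

**Update.** If some $T_v(i)\ge\ell$, lower one such floor $f_v(i)$ by $\eta/2$, reset all counters, and begin a new epoch. Labels are kept.

### Integrating Memory with Search

The algorithm applies the following procedure to the root, unless the root is terminal.

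**Solve**$(y)$

1. Run Test$(y)$. If it returns a label, close $y$ with that label and return.
2. Otherwise form the batch, and call Solve on its states in order of decreasing depth.
3. All children of $y$ are now closed. Close $y$ with their minimax value.
4. If the batch was formed in the current epoch, Add it and then Update.

Different batches are disjoint. To see this, let $s$ belong to a batch. Any later batch formed while $s$ is still open is formed inside a call Solve$(y')$ with $y'$ at least as deep as $s$. All its states are strictly deeper than $y'$. Consequently, each $Y''(s)$ is used at most once, and $\xi''(s)$ is independent of everything that led to its use.

**Theorem 1.** *Fix $b\ge2$, $\mu\in(0,1]$ and $\sigma>0$ with $\sigma\sqrt{\ln b}<\mu$. There are constants $C,C_3$ with the following property. For every game and evaluation in the above setting that satisfy (1), and every $\delta\in(0,1)$, Solve with $x=\lceil C_3\ln(2KH/\delta)\rceil$ finds the root value within $(2KH/\delta)^C$ queries and operations, with probability at least $1-\delta$.*

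*Proof.* For the analysis, halt the algorithm as soon as it queries a state that is not good, or lowers a floor below its true value $f^*$. Until then the memory is valid, by Lemma 5 and the minimax backup. Valid floors lie in $[-1,3]$, so there are at most $E$ epochs. In the next two steps we condition on all of $\xi'$, which fixes the set of good states.

*Floors remain valid.* Fix an epoch and a pair $(v,i)$ with $f_v(i)-\eta/2<f_v^*(i)$. Every state that contributes to $T_v(i)$ has $v\,h(s)>f_v(i)-\eta/2$. Its indicator $X(s)$ therefore has conditional mean at most $q_0$. By Lemma 1, the counter reaches $\ell$ in this epoch with probability at most $e^{-\ell}$.

*Epochs are short.* Fix an epoch. Apply the lower bound of Lemma 1 to the indicators that its batches are rich, and separately to its indicators $X(s)$. Both bounds hold throughout the epoch, except with probability $2e^{-\ell}$.

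Consider the moment when the $J$th batch of the epoch is formed. At least $J/4-\ell$ of these batches are rich. At most $H$ are unfinished, since unfinished calls have different depths. All the others have been added. An unfamiliar state has $X(s)=1$ with conditional probability at least $q_1$, and at most $JG$ states have been added. Every counter is below $\ell$, so
$$2K\ell>\sum_{v,i}T_v(i)\ge\frac{q_1\gamma G}{2}\Big(\frac J4-\ell-H\Big)-\ell-2q_0JG .$$
Since $2q_0\le\gamma q_1/16$, this gives
$$J\le8(\ell+H)+\frac{16(2K+1)\ell}{q_1\gamma G}=O(K\ell+H).$$

The failure probabilities in these two steps total at most $(2K+2)Ee^{-\ell}=\delta/2$. Outside these failures, the halted algorithm makes no invalid update and forms $O(K(K\ell+H))$ batches. Every test but the first is run at a member of a batch. The total number of queries is thus at most a deterministic number
$$N=O\big(K(K\ell+H)\,xM\big).$$

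*Queried states are good.* Now remove the conditioning. The algorithm queries a state only after querying its parent. When it selects $y$ for a first query, the values of $\xi'$ in the subtree of $y$ are independent of its history. By Lemma 4, the probability that one of the first $N$ queried states is not good is
$$O(Ne^{-\lambda'x})=O\big(K(K\ell+H)\,x\,e^{-\theta x}\big).$$
This is at most $\delta/2$ when $C_3$ is large enough.

With probability at least $1-\delta$, the algorithm is therefore never halted, and it labels the root correctly within $N$ queries. With caching, a test executes at most $x^2$ distinct calls per state, and each makes at most $bx$ nested calls. Both $N$ and the running time are polynomial in $2KH/\delta$. □

Solving each child of the root, with confidence parameter $\delta/b$, also gives an optimal first move.

## Related Work

M-MCTS (Xiao, Mei, and Müller 2018) is the starting point of this work. Its authors list the combination of an offline evaluation with an online memory as a future direction. Other methods for generalizing within a search include RAVE (Gelly and Silver 2011) and temporal-difference search (Silver, Sutton, and Müller 2012). Veness et al. (2009) train an evaluation towards search results. The closest practical ideas are subtree value bias correction in KataGo and correction history in chess programs such as Stockfish, which adjust evaluations using search results from positions with a common key. We know of no earlier worst-case polynomial guarantee for such corrections under persistent noise.

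Guarantees for sharing information are known when states are merged in a search graph (Leurent and Maillard 2020), and when an aggregation or function class represents the optimal values (Wen and Van Roy 2013; Dong, Van Roy, and Zhou 2019). Under (1), an address can contain both wins and losses, and the quantity that separates them is never observed exactly. Linear realizability alone does not make planning polynomial (Weisz, Szepesvári, and György 2022). The scheme of either answering reliably or finding something to learn follows Li, Littman, and Walsh (2008). In our setting, the states to learn from are hidden by the noise.

Search with noisy evaluations has long been studied in connection with lookahead pathology (Beal 1980; Nau 1982; Nguyen and Ramanujan 2024). Boczkowski et al. (2016) prove noise thresholds for locating a target in a tree from permanently faulty advice. Arias-Castro et al. (2008) find the threshold for detecting a path with shifted Gaussian means. In both problems the meaning of the observations is known beforehand.

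Our test borrows cumulative path scores from sequential decoding (Fano 1963), and repeated cached searches from Plaat et al. (1996). Theorem 2 below combines established tools: the hard distribution of Saks and Wigderson (1986), a planted path as in Arias-Castro et al. (2008), and the size-biasing argument of Lyons (1997). We include it to show that Theorem 1 reaches the offline limit.

## Lower Bounds

### The Offline Baseline

**Theorem 2.** *Fix $b\ge2$, $\mu\in(0,1]$ and $\sigma$ with $\sigma\sqrt{\ln b}>\mu$. There are $c,\delta_0>0$ and $r<1$ such that, for every $H$, any algorithm making at most $cr^{-H}$ queries errs with probability at least $\delta_0$ on some game of depth $H$. This holds even if $K=1$ and the algorithm knows that $h=\mu V^*$.*

*Proof.* Choose $u\in(0,1]$ such that
$$r=b^{-1/2}\exp\big((1+u)\mu^2/(2\sigma^2)\big)<1 .$$
Label the complete $b$-ary tree from the top, starting with root value $v$. When the winner moves, exactly one uniformly random child keeps the value. When the loser moves, all children keep it. Let $P_v$ be the law of this game and its evaluations.

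There are $n\ge b^{(H-1)/2}$ runs from the root to a leaf. Define $\tilde P_v$ by choosing one of them uniformly, called the *spine*, and changing the evaluation means on it to zero. Let $R(s)$ be the ratio of the $N(0,\sigma^2)$ and $N(v\mu,\sigma^2)$ densities at $Y(s)$, and let $R(\pi)$ be its product over the non-terminal states of a run $\pi$. The likelihood ratio of the game and evaluations is
$$Z=\frac{d\tilde P_v}{dP_v}=\frac1n\sum_\pi R(\pi).$$
Under $\tilde P_v$, a spine state has $\tilde{\mathbb E}R(s)^u=(\sqrt b\,r)^u$. Any other state on these runs has $\tilde{\mathbb E}R(s)=1$.

The spine is a uniformly random path of the full tree. If player $p$ moves at a spine state, its children off the spine have value $-p$, whatever $v$ is. We can thus couple $\tilde P_{+1}$ and $\tilde P_{-1}$ so that all query answers agree except at the leaf of the spine.

Let $T=cr^{-H}$. By a change of measure, the probability under $\tilde P_v$ that the algorithm queries this leaf and $R(\text{spine})/n\le1/(8T)$ equals
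$$\mathbb E_v\sum_\pi\frac{R(\pi)}n\,\mathbf 1\Big\{\text{the leaf of }\pi\text{ is queried},\ \frac{R(\pi)}n\le\frac1{8T}\Big\}\le\frac18 .$$
By Markov's inequality, $R(\text{spine})/n>1/(8T)$ has probability at most $(8T\sqrt b\,r^H)^u$, which is at most $1/8$ for small $c$. The two coupled executions therefore agree with probability at least $3/4$. For some $v$, the error probability under $\tilde P_v$ is at least $3/8$.

It remains to return to $P_v$. Group the runs by the last non-terminal state $s_t$ that they share with the spine. The fraction of runs passing through $s_t$ is at most $b^{-(t-1)/2}$. Given the game, the spine and its evaluations, the mean of $Z$ is thus at most
$$\sum_{t=0}^{H-1}b^{-(t-1)/2}\prod_{i\le t}R(s_i).$$
Concavity and subadditivity of $z\mapsto z^u$ give $\tilde{\mathbb E}Z^u\le\sum_t(br^{t+1})^u\le b^u/(1-r^u)$. Hence there is a constant $Z_0$ with $\tilde P_v(Z>Z_0)\le1/8$, and
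$$P_v(\text{error})\ge\frac{\tilde P_v(\text{error},\,Z\le Z_0)}{Z_0}\ge\frac1{4Z_0}.$$
Averaging over games completes the proof. □

### Noisy Addresses

Finally, we move the noise from the evaluation to the address. There is now no evaluation. The addresses are independent random variables, drawn once, whose laws are unknown and may depend on the state. A table $U:\{1,\dots,K\}\to\{\pm1\}$ is *$\nu$-accurate* if $\Pr(U(\phi(s))\ne V^*(s))\le\nu$ for every non-terminal $s$. For $\nu=0$, Theorem 1 solves such games without the table, using artificial noise as the evaluation.

**Theorem 3.** *Let $0<\nu<1/2$.*

*(a) If $4\nu(1-\nu)b<1$ and a $\nu$-accurate table is given, the root value can be found with error probability at most $\delta$ using $(2/\delta)^{C}$ queries, where $C$ depends only on $b$ and $\nu$.*

*(b) If such a table is only promised to exist, then for $K=H\lceil1/\nu\rceil$, error probability at most $1/3$ requires $b^{\lfloor H/2\rfloor}/3$ queries in the worst case.*

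*Proof.* (a) Use the guess with lookahead $j$ and score $z_{+1}(s)=U(\phi(s))$. As in Lemma 2, an error requires a run of $j$ states on at least half of which the table is wrong. A Chernoff bound and a union bound over runs give probability at most $(4\nu(1-\nu)b)^{j/2}$. Take $j$ proportional to $\ln(2/\delta)$.

(b) Give player $+1$ exactly $b$ moves and player $-1$ a single move, down to depth $H$. Let $n=\lceil1/\nu\rceil$. In the first instance, every leaf is won by $-1$, and a state at depth $d$ has address $(d,i)$ with $i$ uniform on $\{1,\dots,n\}$. The table $U\equiv-1$ is accurate.

For the second instance, draw a uniform leaf and independent uniform indices $i_0,\dots,i_{H-1}$. Make that leaf a win for $+1$, and give its ancestor at depth $d$ the address $(d,i_d)$. All other addresses are drawn as before. The table that equals $+1$ exactly at the addresses $(d,i_d)$ is $\nu$-accurate.

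After averaging over the indices, the addresses have the same law in both instances and are independent of the chosen leaf. With $T$ queries, the probabilities of answering $+1$ in the two instances differ by at most $T/b^{\lfloor H/2\rfloor}$. They must differ by at least $1/3$. □

## Conclusion and Future Work

For win/loss game trees with exact addresses and independent Gaussian evaluation noise, a local ranking by a known gap is enough for polynomial search at every noise level strictly below the offline threshold. The search can learn the calibration it needs from its own results.

Several questions remain. We have not treated the boundary $\sigma\sqrt{\ln b}=\mu$. Our constants are large, and the degree of our polynomial grows near that boundary. The algorithm is a minimax search, and we make no claim about the original M-MCTS updates. Splitting each evaluation into two independent copies uses Gaussian noise of known variance, and it is open whether the threshold can be reached online under an unknown subgaussian law. Games with chance moves or transpositions also need new arguments.

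## References

Arias-Castro, E.; Candès, E. J.; Helgason, H.; and Zeitouni, O. 2008. Searching for a trail of evidence in a maze. *Annals of Statistics* 36(4):1726–1757.

Beal, D. F. 1980. An analysis of minimax. In *Advances in Computer Chess 2*, 103–109.

Boczkowski, L.; Feige, U.; Korman, A.; and Rodeh, Y. 2016. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403.

Dong, S.; Van Roy, B.; and Zhou, Z. 2019. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

Fano, R. M. 1963. A heuristic discussion of probabilistic decoding. *IEEE Transactions on Information Theory* 9(2):64–74.

Gelly, S., and Silver, D. 2011. Monte-Carlo tree search and rapid action value estimation in computer Go. *Artificial Intelligence* 175(11):1856–1875.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *ECML*, 282–293.

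Leiner, J.; Duan, B.; Wasserman, L.; and Ramdas, A. 2021. Data fission: Splitting a single data point. arXiv:2112.11079.

Leurent, E., and Maillard, O.-A. 2020. Monte-Carlo graph search: The value of merging similar states. In *ACML*.

Li, L.; Littman, M. L.; and Walsh, T. J. 2008. Knows what it knows: A framework for self-aware learning. In *ICML*.

Lyons, R. 1997. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, 217–221. Springer.

Nau, D. S. 1982. An investigation of the causes of pathology in games. *Artificial Intelligence* 19(3):257–278.

Nguyen, K. P. N., and Ramanujan, R. 2024. Lookahead pathology in Monte-Carlo tree search. In *ICAPS*.

Plaat, A.; Schaeffer, J.; Pijls, W.; and de Bruin, A. 1996. Best-first fixed-depth minimax algorithms. *Artificial Intelligence* 87:255–293.

Rasines, D. G., and Young, G. A. 2023. Splitting strategies for post-selection inference. *Biometrika* 110(3):597–614.

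Saks, M., and Wigderson, A. 1986. Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *FOCS*, 29–38.

Silver, D.; Sutton, R. S.; and Müller, M. 2012. Temporal-difference search in computer Go. *Machine Learning* 87(2):183–219.

Veness, J.; Silver, D.; Uther, W.; and Blair, A. 2009. Bootstrapping from game tree search. In *NIPS*.

Ville, J. 1939. *Étude critique de la notion de collectif*. Gauthier-Villars.

Weisz, G.; Szepesvári, C.; and György, A. 2022. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *ALT*.

Wen, Z., and Van Roy, B. 2013. Efficient exploration and value function generalization in deterministic systems. In *NIPS*.

Xiao, C.; Mei, J.; and Müller, M. 2018. Memory-augmented Monte Carlo tree search. In *AAAI*.
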